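\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Om}{O_{\mathrm m}}

\title{The Information in Greenwood's Variance Estimator\\ for Pooling Kaplan--Meier Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(K\) independent studies of size \(n\) share a survival probability \(S(t)\) but differ in
their censoring. Each publishes its Kaplan--Meier estimate and Greenwood's variance estimate,
rounded to \(O(\log n)\) digits. We ask how accurately \(\log S(t)\) can be estimated from
these reports by any method.

Let the asymptotic variances \(h\) of the studies have limiting density \(\rho\). With
individual data, the information per subject is \(I_0=\int\rho(h)h^{-1}\,dh\). We prove that
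the reports attain \(I_0\), in the local minimax sense, if and only if \(K=o(n)\). For
\(n\ll K\ll n^3\), their information is exactly
\[
I_1=\sup_w\frac{\{\int w(h)\rho(h)\,dh\}^2}
{\int\{hw(h)^2+\frac32h^3w'(h)^2\}\rho(h)\,dh}.
\]
It satisfies \(\frac25I_0\le I_1<I_0\), and the constant \(\frac25\) is sharp. The optimal
weights solve a Sturm--Liouville problem and enter a cubic estimating equation.

The loss is caused by the covariance between the Kaplan--Meier estimator and Greenwood's
formula. If each study also reports the sum \(\sum_jd_j/n_j^3\), the full information \(I_0\)
is recovered for all \(K=o(n^3)\).
\end{abstract}

\section{Introduction}

A Kaplan--Meier estimate \(\widehat S\) of \(S(t)\) \cite{km} is normally published together
with Greenwood's variance estimate \cite{greenwood},
\[
\widehat G=\widehat S^2\widehat H,
\qquad
\widehat H=\sum_{t_j\le t}\frac{d_j}{n_j(n_j-d_j)}.
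\]
Here \(d_j\) subjects fail at time \(t_j\), out of \(n_j\) at risk. When studies are pooled,
this second number supplies the weights. On the logarithmic scale, the inverse-variance
estimator from \(K\) studies is
\[
\frac{\sum_k\widehat H_k^{-1}\log\widehat S_k}{\sum_k\widehat H_k^{-1}}.
\]

The weights are themselves random. Let \(\lambda\) be the hazard and \(y\) the at-risk
probability in a study of size \(n\), and put
\[
h=\int_0^t\frac{\lambda(s)}{y(s)}\,ds,
\qquad
J=\int_0^t\frac{\lambda(s)}{y(s)^2}\,ds.
\]
The convergence \(n\widehat H\to h\) is classical \cite{gill}. Rodenkirchen \cite{rod} proved
joint asymptotic normality of \(\widehat S\) and \(n\widehat H\), and his covariance formula
shows that the asymptotic covariance of \(\log\widehat S\) and \(n\widehat H\) is
\(-J-h^2/2\). Without censoring, \(J=h+h^2/2\). With censoring, \(J\) is not determined by
\(S(t)\) and \(h\), so the two published numbers do not reveal their own covariance. The
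question studied here is what this missing quantity costs when the reports are combined in the
best possible way.

Weighting by estimated variances has a long history, including Neyman and Scott \cite{ns} and
Cochran \cite{cochran}. Lin and Zeng \cite{lz} showed, for a fixed number of studies, that
pooling likelihood-based summaries is asymptotically as efficient as pooling individual data.
The bias caused by dependence between estimates and standard errors is well known; see Jackson
and White \cite{jw}. Recent methods for pooling survival probabilities with Greenwood-type
variances include \cite{hanada,maruo}. The closest results for growing \(K\) are those of Gu
and Chen \cite{gc} on heterogeneous M-estimation. They prove efficiency of estimated
inverse-variance weights for \(K=o(n)\), and of a debiased version, which splits the
individual data within each study, for \(K=o(n^2)\). In panel models, analytic bias
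corrections are known to work for \(K=o(n^3)\) \cite{hn}. These are sufficient conditions for
particular procedures. They leave open whether the usual reports could be made efficient by a
change of scale, or by a correction learned from the other studies. We are not aware of an
earlier lower bound for this problem.

Theorem~\ref{thm:main} shows that no such repair exists, and identifies what can be achieved.
With \(I_0\) and \(I_1\) as in the abstract, the local minimax variance of
\(\sqrt{nK}\{\widehat\theta-\log S(t)\}\) is as follows, where
\(\widehat J=\sum_{t_j\le t}d_j/n_j^3\):
\[
\begin{array}{l|cc}
\text{available from each study}&1\ll K\ll n&n\ll K\ll n^3\\ \hline
(\widehat S,\widehat G)&1/I_0&1/I_1\\
(\widehat S,\widehat G,\widehat J)&1/I_0&1/I_0\\
\text{individual data}&1/I_0&1/I_0
\end{array}
\]
The loss in the first row is already strictly positive when \(K\) is proportional to \(n\).

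The form of \(I_1\) has a simple explanation. A weight \(w(n\widehat H)\) creates a bias
proportional to \(Jw'(h)/n\). The same unknown \(J\) also occurs in the third cumulant of
\(\log\widehat S\), so a cubic term in the estimating equation can cancel this bias. Doing so
adds \(\frac32h^3w'(h)^2\) to the variance. The main work is to prove that this price cannot
be avoided. Since the reports are discrete and may be given to any fixed polynomial accuracy,
the proof needs a local expansion of their joint law at arbitrarily fine polynomial scales.

Section~2 defines the problem and compares \(I_0\) with \(I_1\). Section~3 constructs the
estimators and proves their central limit theorems. Section~4 proves the matching lower bounds.
The local expansion is established in Appendix~\ref{app:local}.

\section{Setup, Assumptions, and Information Functionals}

\subsection{Setup and Notation}

Fix \(t>0\). Within one study, subject \(i\) has event time \(T_i\) and censoring time
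\(C_i\). We observe \(Z_i=(X_i,\Delta_i)\), where \(X_i=T_i\wedge C_i\) and
\(\Delta_i=\mathbf 1\{T_i\le C_i\}\). Put
\[
Y_i(s)=\mathbf 1\{X_i\ge s\},
\qquad
N_i(s)=\Delta_i\mathbf 1\{X_i\le s\},
\qquad
y(s)=EY_i(s).
\]
Let \(y_n=n^{-1}\sum_iY_i\), \(d\nu_n=n^{-1}\sum_idN_i\), and \(d\nu=y\lambda\,ds\). The
parameter of interest is \(\theta=\log S(t)\), where \(S(t)=P(T_i>t)\). The Kaplan--Meier
estimator is \(\widehat S=\prod_{t_j\le t}(1-d_j/n_j)\), and we set \(\widehat G=0\) when
\(\widehat S=0\).

Fix an integer \(A\ge3\), as large as desired, and write \([x]=n^{-A}\lfloor n^Ax\rfloor\). The
\emph{report} of the study is
\[
R=([\widehat S],[\widehat G]),
\]
and its \emph{augmented report} is \((R,[\widehat J])\). From these we compute
\[
L=\log[\widehat S],
\qquad
W=n[\widehat G]\exp(-2L),
\qquad
Q=n^2[\widehat J],
\]
projecting them in turn onto \([\log(\delta/2),0]\), \([\delta/2,2/\delta]\), and
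\([0,2/\delta^2]\), with \(\delta\) as in (A2) below. They estimate \(\theta\), \(h\), and
\(J\). We write \(e=L-\theta\), and a subscript \(k\) refers to study \(k\).

\subsection{Regularity Conditions}

\begin{enumerate}\setlength{\itemsep}{2pt}
\item[(A1)] \textbf{Sampling within a study.}
The pairs \((T_i,C_i)\), \(i\le n\), are i.i.d., \(T_i\) is independent of \(C_i\), and the law
of \(T_i\) is absolutely continuous on \([0,t]\) with hazard \(\lambda\).

\item[(A2)] \textbf{Uniform positivity.}
For a fixed \(\delta\in(0,1/2)\), we have \(y(t)\ge\delta\) and \(S(t)\le1-\delta\).

\item[(A3)] \textbf{Common survival probability.}
There are \(K=K_n\to\infty\) independent studies of size \(n\). Their laws
\(P_1,\dots,P_K\), which may depend on \(n\), satisfy (A1)--(A2) and have the same \(\theta\).
\end{enumerate}

Under (A1), \(d_j=1\) almost surely, and \(M_i=N_i-\int Y_i\lambda\,ds\) is a martingale on
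\([0,t]\) for the observed history \cite{abgk}. Since \(y(s)=S(s)P(C\ge s)\) and
\(\int_0^t\lambda/S=1/S(t)-1\),
\begin{equation}\label{eq:range}
\frac{1-S(t)}{S(t)}\le h\le\frac{1-S(t)}{\delta}.
\end{equation}
In particular, \(\delta\le h\le1/\delta\) and \(h\le J\le\delta^{-2}\). The minimax problem is
localized in the interior of the range \eqref{eq:range}.

\begin{enumerate}
\item[(A4)] \textbf{Heterogeneity.}
We fix \(S_0=\exp(\theta_0)\in(\delta,1-\delta)\), numbers
\[
\frac{1-S_0}{S_0}<h_-<h_+<\frac{1-S_0}{\delta},
\]
and a strictly positive \(C^2\) probability density \(\rho\) on \([h_-,h_+]\).
\end{enumerate}

Let \(\mathcal P_n(\varepsilon)\) consist of the tuples \((P_1,\dots,P_K)\) in (A3) for which
\(|\theta-\theta_0|\le\varepsilon\) and the empirical law of \(h_1,\dots,h_K\) is within
\(1\)-Wasserstein distance \(\varepsilon\) of \(\rho\). For a given type of data (reports,
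augmented reports, or individual data), define
\[
\underline{\mathcal R}
=\lim_{M_0\to\infty}\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\,
\inf_{\widehat\theta}\sup_{\mathcal P_n(\varepsilon)}
E\min\{nK(\widehat\theta-\theta)^2,M_0\},
\]
where the infimum is over all estimators based on those data. Define \(\overline{\mathcal R}\)
in the same way with \(\limsup\). When the two agree, we write \(\mathcal R\).

All order symbols are uniform over laws satisfying (A1)--(A2). An event is \emph{negligible} if
its probability is \(O(n^{-q})\) for every \(q\). We write \(\Om(a_n)\) for a variable whose
\(L^q\)-norm is \(O(a_n)\) for every finite \(q\), and \(o_2(1)\) for one that tends to zero in
\(L^2\). The symbol \(O^*(a_n)\) means \(O(a_n\log^Cn)\) for some constant \(C\).

\subsection{The Two Information Functionals}

With integrals taken over \([h_-,h_+]\), put
\[
I_0=\int\frac\rho h,
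\qquad
\mathcal E(w)=\int\Bigl(hw^2+\frac32h^3w'^2\Bigr)\rho,
\qquad
I_1=\sup_w\frac{(\int w\rho)^2}{\mathcal E(w)}.
\]
The supremum is over nonzero \(w\) in the Sobolev space \(H^1\), or equivalently over nonzero
polynomials. The lower bound will involve the dual functional
\[
\mathcal I(b)=\int\left\{\frac{(\rho+b')^2}{h\rho}+\frac{2b^2}{3h^3\rho}\right\},
\qquad b\in H^1_0.
\]

\begin{lemma}[Duality and the factor \(2/5\)]\label{lem:dual}
Under \textup{(A4)},
\[
I_1=\min_{b\in H_0^1}\mathcal I(b)=\inf_{b\in C_c^\infty(h_-,h_+)}\mathcal I(b),
\qquad
\max\left\{\frac1{\int h\rho},\frac25I_0\right\}\le I_1<I_0.
\]
For uniform \(\rho\), \(I_1/I_0\to2/5\) as \(h_+/h_-\to\infty\).
\end{lemma}

\begin{proof}
For \(b\in H_0^1\), integration by parts and the Cauchy--Schwarz inequality give
\[
\Bigl(\int w\rho\Bigr)^2=\Bigl(\int\{w(\rho+b')+w'b\}\Bigr)^2\le\mathcal E(w)\mathcal I(b).
\]
The form \(\mathcal E\) defines an equivalent Hilbert norm on \(H^1\). Let \(w_*\) represent
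the functional \(w\mapsto\int w\rho\) in the corresponding inner product. Then
\(I_1=\mathcal E(w_*)\), and
\begin{equation}\label{eq:SL}
h\rho w_*-\tfrac32(h^3\rho w_*')'=\rho,
\qquad
w_*'(h_-)=w_*'(h_+)=0.
\end{equation}
Hence \(b_*=\frac32h^3\rho w_*'\) belongs to \(H_0^1\), satisfies \(\rho+b_*'=h\rho w_*\), and
has \(\mathcal I(b_*)=\mathcal E(w_*)\). Since \(C_c^\infty\) is dense in \(H_0^1\), the two
identities follow.

The lower bounds come from \(w=1\) and \(w=1/h\). For a nonzero test function \(b\le0\), the
derivative of \(x\mapsto\mathcal I(xb)\) at zero is \(2\int b'/h=2\int b/h^2<0\). Thus
\(I_1<\mathcal I(0)=I_0\).

For constant \(\rho\), take
\[
b(h)=-\tfrac35h\rho\min\{1,\log(h/h_-),\log(h_+/h)\}.
\]
The integrand of \(\mathcal I(b)\) equals \(\frac25\rho/h\) where the minimum is one, and is
\(O(\rho/h)\) elsewhere. Therefore \(\mathcal I(b)=\frac25I_0+O(\rho)\), while
\(I_0=\rho\log(h_+/h_-)\).
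\end{proof}

\section{Second-Order Theory of the Pooled Estimators}

The pooled standard error is of order \((nK)^{-1/2}\). A bias of order \(n^{-1}\) in each study
therefore matters unless \(K=o(n)\), whereas one of order \(n^{-2}\) is harmless for
\(K=o(n^3)\). We first expand the statistics of a single study, then calculate the relevant
biases, and finally sum over studies.

\subsection{Preliminary Results}

A \emph{canonical statistic of degree \(d\)} is a variable
\[
V=n^{-d}\sum_{i_1,\dots,i_d=1}^n\mathsf k(Z_{i_1},\dots,Z_{i_d})
\]
whose kernel is uniformly bounded, does not depend on \(n\), and has mean zero in each
argument. Degree zero means a constant. A \emph{term of order \(r\)} is a variable
\(n^{-i}V\), where \(i\ge0\) is an integer and \(2i+d=r\). A product of terms is a term, and
the orders add.

\begin{lemma}[Stochastic expansion]\label{lem:expansion}
Assume \textup{(A1)--(A2)}.
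\begin{enumerate}
\item[(i)] A term of order \(r\) is \(\Om(n^{-r/2})\). Its expectation is a polynomial in
\(1/n\) with bounded coefficients, divisible by \(n^{-\lceil r/2\rceil}\).
\item[(ii)] Each of \(e\) and \(W-h\) is a finite sum of terms of orders \(1,2,3\), plus
\(\Om(n^{-2})\). Also, \(Q-J\) is a term of order one plus \(\Om(n^{-1})\).
\end{enumerate}
\end{lemma}

\begin{proof}
Group the tuples \((i_1,\dots,i_d)\) by the partition that records which indices coincide. A
partition with \(l\) blocks accounts for \((n)_l=n(n-1)\cdots(n-l+1)\) tuples. It contributes
nothing to \(EV\) if it has a singleton block, and otherwise \(l\le d/2\). This gives the claim
on expectations. Applying it to even powers gives the moment bound.

The event \(\{y_n(t)<\delta/2\}\) is negligible by Hoeffding's inequality. On its complement,
\(\log\widehat S\), \(n\widehat H\), and \(n^2\widehat J\) equal
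\(\int_0^tF\{y_n(s),1/n\}\,d\nu_n(s)\) for the respective functions
\[
F(x,\epsilon)=\frac{\log(1-\epsilon/x)}\epsilon,
\qquad
\frac1{x(x-\epsilon)},
\qquad
\frac1{x^3}.
\]
These are smooth on \([\delta/2,1]\times[0,\delta/4]\). Expand \(F\) about \((y(s),0)\) to
degree three. The remainder is \(O(\|y_n-y\|_\infty^4+n^{-4})\), which is \(\Om(n^{-2})\) by the
Dvoretzky--Kiefer--Wolfowitz inequality. The measures \(\nu_n\) and \(\nu\) have mass at most
one. For bounded deterministic \(g\), the integrals
\[
\int_0^tg\,(y_n-y)^d\,d\nu,
\qquad
\int_0^tg\,(y_n-y)^d\,d(\nu_n-\nu)
\]
are canonical statistics of degrees \(d\) and \(d+1\). Splitting \(\nu_n=\nu+(\nu_n-\nu)\) and
moving terms of order at least four into the remainder proves the expansions before rounding.
By Markov's inequality, the projections defining \(L,W,Q\) act only on a negligible event.
Outside a negligible event, rounding changes these variables by \(O(n^{-3})\), \(O(n^{-2})\),
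and \(O(n^{-1})\), respectively.
\end{proof}

The first-order term of \((e,W-h)\) is \(n^{-1}\sum_i\chi(Z_i)\), where
\[
\chi_1=-\int_0^t\frac{dM}y,
\qquad
\chi_2=\int_0^t\frac{dM}{y^2}-\int_0^t\frac{Y-y}{y^2}\lambda\,ds.
\]
From \cite[Theorems 7 and 9, Remark 10]{rod} we use the identities
\begin{equation}\label{eq:cov}
E\chi_1^2=h,
\qquad
\gamma:=E\chi_1\chi_2=-J-\tfrac12h^2.
\end{equation}
Let \(\Sigma\) be the covariance matrix of \(\chi\). Since \(\chi\) is bounded,
Lemma~\ref{lem:expansion} shows that each mixed moment of \(\sqrt n(e,W-h)\) converges
uniformly to the corresponding moment of \(\mathcal N_2(0,\Sigma)\).

\subsection{Bias Control}

\begin{lemma}[Second-order moments]\label{lem:moments}
Assume \textup{(A1)--(A2)}, and put \(\mu=-h/2\) and \(\kappa=-J-\frac32h^2\). Then
\begin{equation}\label{eq:moments}
nEe\to\mu,
\qquad
n^2Ee^3\to\kappa+3h\mu.
\end{equation}
For every smooth function \(w\) on \([\delta/2,2/\delta]\),
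\begin{align}
E\{w(W)e\}&=n^{-1}\{\mu w(h)+\gamma w'(h)\}+O(n^{-2}),\label{eq:linear}\\
E\{w(W)(ne^3-3We)\}&=2n^{-1}Jw(h)+O(n^{-2}).\label{eq:cubic}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:expansion}, a mixed moment of \((e,W-h)\) of degree \(r\) is a polynomial in
\(1/n\) divisible by \(n^{-\lceil r/2\rceil}\), plus \(O(n^{-(r+3)/2})\). Expand \(w(W)\) about
\(h\) to degree two. The Taylor remainder, and all terms containing \((W-h)^2\), contribute
\(O(n^{-2})\) to the left sides of \eqref{eq:linear} and \eqref{eq:cubic}. Each left side is
therefore a bounded coefficient times \(n^{-1}\), plus a uniform \(O(n^{-2})\). It remains to
identify the coefficients for a fixed law.

Consider the bounded martingale
\[
m(s)=\sum_i\int_0^s\frac{\mathbf 1\{y_n\ge\delta/2\}}{ny_n}\,dM_i,
\]
and let \(m_2\) and \(m_3\) be the sums of the squares and cubes of its jumps. Checking the
jumps and the continuous part separately gives the Kailath--Segall identity \cite{sk}
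\[
d(m^3-3mm_2+2m_3)=3(m^2-m_2)_-\,dm.
\]
Thus, at time \(t\), we have \(Em=0\) and \(E(3mm_2-m^3)=2Em_3\). Outside a negligible event,
\[
e=-m-\tfrac12m_2+O(n^{-2}),
\qquad
W/n=m_2+O(n^{-2}),
\qquad
m_3=\widehat J.
\]
It follows that \(nEe\to-h/2\), and that
\[
e^3-3eW/n=3mm_2-m^3-\tfrac32m_2(m^2-m_2)+\Om(n^{-5/2}).
\]
Here \(nm_2\to h\) and \(n^2m_3\to J\) in every \(L^q\), and \(nEm^2\to h\). Consequently,
\[
nE(ne^3-3We)\to2J.
\]
By \eqref{eq:cov}, \(nE\{e(W-h)\}\to\gamma\). This proves \eqref{eq:linear}, and it proves
\eqref{eq:moments} because \(2J+3\gamma=\kappa\). Finally, the Gaussian fourth-moment formula
gives
\[
nE\{(W-h)(ne^3-3he)\}\to3h\gamma-3h\gamma=0.
\]
Hence \(w'(h)\) does not contribute to the leading coefficient in \eqref{eq:cubic}.
\end{proof}

The unknown \(J\) can be eliminated between \eqref{eq:linear} and \eqref{eq:cubic}. Define
\begin{equation}\label{eq:Psi}
\Psi_w(e,W)=w(W)e+\frac{w'(W)}2(ne^3-3We)+\frac W{2n}\{w(W)+Ww'(W)\}.
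\end{equation}
Lemma~\ref{lem:expansion} gives \(Eg(W)=g(h)+O(n^{-1})\) for smooth \(g\), so
\begin{equation}\label{eq:unbiased}
E\Psi_w(e,W)=O(n^{-2}).
\end{equation}

\subsection{Central Limit Theorems}

Define the inverse-variance estimator and its corrected version by
\[
\widehat\theta_{\mathrm{IV}}=\frac{\sum_kL_k/W_k}{\sum_k1/W_k},
\qquad
\widehat\theta_J=\widehat\theta_{\mathrm{IV}}-\frac1n\frac{\sum_kQ_k/W_k^2}{\sum_k1/W_k}.
\]
The second requires augmented reports. Using ordinary reports only, put
\[
\bar\theta=\frac1K\sum_k\Bigl(L_k+\frac{W_k}{2n}\Bigr),
\qquad
\widehat\theta_w=\bar\theta+\frac{\sum_k\Psi_w(L_k-\bar\theta,W_k)}{\sum_kw(W_k)},
\]
with \(\widehat\theta_w=\bar\theta\) if the denominator vanishes.

\begin{theorem}[Limit laws of the pooled estimators]\label{thm:clt}
Assume \textup{(A1)--(A3)} and \(K=o(n^3)\). Suppose that the empirical law of
\(h_1,\dots,h_K\) converges weakly to a law \(\Pi\).
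\begin{enumerate}
\item[(a)] Let \(B_n=(\sum_kJ_k/h_k^2)/(\sum_k1/h_k)\), so that \(B_n\ge1\). Both
\[
\sqrt{nK}\,(\widehat\theta_{\mathrm{IV}}-\theta-B_n/n)
\qquad\text{and}\qquad
\sqrt{nK}\,(\widehat\theta_J-\theta)
\]
converge in law to \(\mathcal N\{0,(\int h^{-1}d\Pi)^{-1}\}\).
\item[(b)] If \(w\) is smooth and \(\int w\,d\Pi\ne0\), then
\[
\sqrt{nK}\,(\widehat\theta_w-\theta)\xRightarrow{d}
\mathcal N\left(0,\frac{\int(hw^2+\frac32h^3w'^2)\,d\Pi}{(\int w\,d\Pi)^2}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Taking \(w=1/h\) in \eqref{eq:linear} gives \(E(e/W)=J/(nh^2)+O(n^{-2})\). The variables
\(\sqrt n\,e_k/W_k\) are independent, have bounded fourth moments, and have variances
\(1/h_k+o(1)\). Since \(\sqrt{nK}\,n^{-2}\to0\), Lyapunov's theorem yields
\[
\sqrt{\frac nK}\sum_k\Bigl(\frac{e_k}{W_k}-\frac{J_k}{nh_k^2}\Bigr)
\xRightarrow{d}\mathcal N\Bigl(0,\int h^{-1}d\Pi\Bigr).
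\]
By Lemma~\ref{lem:expansion}, the averages of \(1/W_k\) and \(Q_k/W_k^2\) differ from those of
\(1/h_k\) and \(J_k/h_k^2\) by \(O_p\{n^{-1}+(nK)^{-1/2}\}\). This proves (a).

If \(z\sim\mathcal N(0,h)\), then \(z\) and \(z^3-3hz\) are uncorrelated, with variances \(h\)
and \(6h^3\). Hence \eqref{eq:unbiased} and Lyapunov's theorem give
\[
\sqrt{\frac nK}\sum_k\Psi_w(e_k,W_k)\xRightarrow{d}
\mathcal N\Bigl(0,\int(hw^2+\tfrac32h^3w'^2)\,d\Pi\Bigr).
\]
The case \(w=1\) shows that \(\tau:=\bar\theta-\theta=O_p\{(nK)^{-1/2}\}\). Algebraically,
\[
\Psi_w(e-\tau,W)=\Psi_w(e,W)-\tau w(W)
-\frac\tau2w'(W)\{3(ne^2-W)-3ne\tau+n\tau^2\}.
\]
The variables \(w'(W_k)(ne_k^2-W_k)\) have means \(o(1)\) and bounded variances, and
\(\sqrt n\,\tau=o_p(1)\). The last term therefore averages to \(\tau\,o_p(1)\) over the
studies. As \(K^{-1}\sum_kw(W_k)\to\int w\,d\Pi\) in probability,
\[
\widehat\theta_w-\theta=\frac{\sum_k\Psi_w(e_k,W_k)}{\sum_kw(W_k)}+o_p\{(nK)^{-1/2}\},
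\]
and (b) follows.
\end{proof}

\begin{remark}[Choosing the weights from the reports]
The density \(\rho\) need not be known. Among polynomials of a fixed degree, the best weight
maximizes \(2\int w\rho-\mathcal E(w)\). Replacing \(\rho\) by the empirical law of the \(W_k\)
gives consistent estimates of its coefficients. Since \(\Psi_w\) is linear in \(w\), this
substitution leaves the limit in (b) unchanged. The limiting variance decreases to \(1/I_1\) as
the degree increases.
\end{remark}

\section{From the Pooled Estimators to the Minimax Bound}

\subsection{A Least Favourable Family}

We construct pairs of laws with the same \(\theta\) and \(h\) but different \(J\). Choose
\(\delta_1\in(\delta,S_0)\) with \(h_+<(1-S_0)/\delta_1\), and rescale time so that
\(t=1-\delta_1\). Given \(p:[\delta_1,1]\to[0,1]\), take the event and censoring hazards on
\([0,t]\) to be
\[
\frac{p(1-s)}{1-s}
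\qquad\text{and}\qquad
\frac{1-p(1-s)}{1-s},
\]
and set both equal to one after \(t\). Then \(y(s)=1-s\) and \(P(\Delta=1\mid X=s)=p(1-s)\) on
\([0,t]\). Moreover,
\[
-\theta=\int_{\delta_1}^1\frac{p(x)}x\,dx,
\qquad
h=\int_{\delta_1}^1\frac{p(x)}{x^2}\,dx,
\qquad
J=\int_{\delta_1}^1\frac{p(x)}{x^3}\,dx.
\]

The indicators of \([S_0,1]\) and \([\delta_1,\delta_1/S_0]\) both give \(\theta=\theta_0\),
with \(h=(1-S_0)/S_0\) and \(h=(1-S_0)/\delta_1\), respectively. The constant
\(\log S_0/\log\delta_1\in(0,1)\) also gives \(\theta_0\). Take convex combinations of these
three functions, with a small fixed weight on the constant. This produces an affine family
\(p_h\), \(h\in[h_-,h_+]\), with parameters \((\theta_0,h)\) and with values in
\([2\eta,1-2\eta]\) for some \(\eta>0\).

The functions \(x^{-1},x^{-2},x^{-3}\) are linearly independent. We can thus choose \(q\) with
\(|q|\le\eta\) and
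\[
\int q(x)x^{-1}dx=\int q(x)x^{-2}dx=0,
\qquad
j_0:=\int q(x)x^{-3}dx>0.
\]
For \(\sigma=\pm1\), let \(P_{h,\sigma}\) be the law corresponding to \(p_h+\sigma q\). It has
parameters \(\theta_0\) and \(h\), and its value of \(J\) has the form \(J_h+\sigma j_0\).

\subsection{Local Expansion and the Score of a Report}

Let \(\epsilon_j\) indicate that the subject who leaves a risk set of size \(j\) does so by
failing before \(t\). Define
\[
\Xi=\sqrt n\left(\sum_{j=2}^n\epsilon_j\log\Bigl(1-\frac1j\Bigr)-\theta_0,\;
\sum_{j=2}^n\frac{n\epsilon_j}{j(j-1)}-h\right).
\]
Outside a negligible event, \(\Xi=\sqrt n(\log\widehat S-\theta_0,n\widehat H-h)\). Put
\(B=A+4\), and obtain \(\Xi'\) by adding to \(\Xi\) an independent standard bivariate normal
vector multiplied by \(n^{-B}\). This noise is a device of the proof and is much smaller than
the rounding error. Write \(\varphi_\Sigma\) and \(\varphi_h\) for the centred normal densities
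with covariance \(\Sigma\) and variance \(h\).

\begin{lemma}[Local expansion]\label{lem:local}
Under \(P_{h,\sigma}\), the density \(f_{h,\sigma}\) of \(\Xi'\) satisfies
\[
f_{h,\sigma}=\{1+n^{-1/2}\mathsf P_1(-\nabla)+n^{-1}\mathsf P_2(-\nabla)\}\varphi_\Sigma
+O^*(n^{-3/2}),
\]
uniformly on \(\mathbb R^2\) and in \((h,\sigma)\). Here \(\mathsf P_1,\mathsf P_2\) are
polynomials without constant term, and
\[
\mathsf P_1(\tau_1,0)=\mu\tau_1+\kappa\tau_1^3/6.
\]
For each \(\sigma\), their coefficients and the entries of \(\Sigma\) are polynomials in \(h\).
The matrices \(\Sigma\) are uniformly positive definite.
\end{lemma}

The proof is in Appendix~\ref{app:local}. Now draw \(h\) from \(\rho\) and an independent fair
sign \(\sigma\), and generate one study from \(P_{h,\sigma}\). For
\(b\in C_c^\infty(h_-,h_+)\), define
\[
a=\frac{\sigma b(h)}{j_0\rho(h)},
\qquad
r(z,x)=\frac{b'(x)}{\rho(x)}\frac zx+\frac{b(x)}{3\rho(x)}\frac{z^3-3xz}{x^3},
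\]
with \(r=0\) for \(x\) outside the support of \(b\). The bounded variable \(a\) is the score
for a change in the distribution of \(J\) that preserves \(\theta\) and \(\rho\). The next
lemma shows that only a part of order \(n^{-1/2}\) of this score is visible in the report, and
identifies that part.

\begin{lemma}[Projection of the nuisance score]\label{lem:score}
With \(e=L-\theta_0\),
\[
\sqrt n\,E(a\mid R)=r(\sqrt n\,e,W)+o_2(1).
\]
\end{lemma}

\begin{proof}
Put \(L'=\theta_0+\Xi_1'/\sqrt n\), \(W'=h+\Xi_2'/\sqrt n\), and
\(\Omega_n=\{|\Xi_1'|\vee|\Xi_2'|\le\log n\}\). The approximating density in
Lemma~\ref{lem:local} has total integral one and Gaussian tails. Integrating it over the square
shows that \(P(\Omega_n^c)=O^*(n^{-3/2})\).

Let \(R'\) be the rounded value of the pair \((\exp L',W'\exp(2L')/n)\). On \(\Omega_n\), this
pair lies in \([0,1]^2\) and has density \(O(n^2)\). Apart from a negligible event, it is there
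within \(n^{-B}\) of \((\widehat S,\widehat G)\). The points of the unit square within
\(n^{-B}\) of a line of the rounding grid have area \(O(n^{A-B})=O(n^{-4})\). Hence
\begin{equation}\label{eq:coupling}
P(R\ne R')=O^*(n^{-3/2}).
\end{equation}

Choose a compact interval \(\mathcal K\subset(h_-,h_+)\) whose interior contains the support of
\(b\). For \(\alpha\in C^2[h_-,h_+]\), \(x\in\mathcal K\), and \(|z|\le\log n\), define
\[
D_{\alpha,\sigma}(z,x)=\int_{|z_2|\le\log n}
\alpha(h)f_{h,\sigma}(z,z_2)\Big|_{h=x-z_2/\sqrt n}\,dz_2.
\]
Insert Lemma~\ref{lem:local} and expand in \(h\) about \(x\). In this region, the first two
\(h\)-derivatives of \(\varphi_\Sigma\) are \(O^*(\varphi_\Sigma)\), and \(\varphi_\Sigma\)
changes by a factor \(1+o(1)\) between \(h\) and \(x\). The integration over \(z_2\) can then
be extended to \(\mathbb R\), with an error smaller than every power of \(1/n\). With primes on
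\(\varphi\) denoting \(z\)-derivatives, we have
\[
\int z_2\varphi_\Sigma\,dz_2=-\gamma\varphi_h'(z),
\qquad
\int\mathsf P_1(-\nabla)\varphi_\Sigma\,dz_2=-\mu\varphi_h'(z)-\frac\kappa6\varphi_h'''(z).
\]
Therefore
\begin{equation}\label{eq:mixture}
\begin{aligned}
D_{\alpha,\sigma}={}&\alpha\varphi_x
+n^{-1/2}\Bigl\{\partial_x(\alpha\gamma\varphi_x')-\alpha\mu\varphi_x'
-\frac{\alpha\kappa}6\varphi_x'''\Bigr\}\\
&+O^*(n^{-1}\varphi_x+n^{-3/2}),
\end{aligned}
\end{equation}
where all coefficients are evaluated at \((x,\sigma)\).

On \(\Omega_n\), the pair \((\Xi_1',W')\) has density
\(D_1=\frac12\sum_\sigma D_{\rho,\sigma}\). After weighting by \(a\), its signed density is
\(D_a=\frac12\sum_\sigma\sigma D_{b/j_0,\sigma}\). The coefficient \(\mu\) does not depend on
\(\sigma\), while \(\gamma\) and \(\kappa\) depend on it only through the summand
\(-\sigma j_0\). Since \(\partial_x\varphi_x=\frac12\varphi_x''\), the leading term of \(D_a\)
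is \(n^{-1/2}\) times
\[
-\partial_x(b\varphi_x')+\frac b6\varphi_x'''
=-b'\varphi_x'-\frac b3\varphi_x'''=r\rho\varphi_x.
\]
As \(\rho\) is bounded below, \eqref{eq:mixture} now yields
\begin{equation}\label{eq:densities}
|D_a-n^{-1/2}rD_1|=O^*(n^{-1}D_1+n^{-3/2})
\qquad(x\in\mathcal K,\ |z|\le\log n).
\end{equation}

Set \(\bar r=r(\Xi_1',W')\mathbf 1_{\Omega_n}\) and \(g(R)=E(a-n^{-1/2}\bar r\mid R)\). We may
take \(g\) to be uniformly bounded on the whole grid. For large \(n\), both \(a\) and
\(\bar r\) vanish on \(\Omega_n\cap\{W'\notin\mathcal K\}\). Since \(R'\) is a function of
\((\Xi_1',W')\), \eqref{eq:coupling} and \eqref{eq:densities} give
\[
\begin{aligned}
\|g(R)\|_2^2
&=E\{g(R')(a-n^{-1/2}\bar r)\mathbf 1_{\Omega_n}\}+O^*(n^{-3/2})\\
&\le O^*(n^{-1})\|g(R)\|_2+O^*(n^{-3/2}).
\end{aligned}
\]
Thus \(\|g(R)\|_2=O^*(n^{-3/4})\), and \(\sqrt n\,E(a\mid R)=E(\bar r\mid R)+o_2(1)\).

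Finally, \(r\) is a cubic polynomial in \(z\) with bounded Lipschitz coefficients in \(x\). The
moment bounds of Lemma~\ref{lem:expansion} give \(\bar r=r(\sqrt n\,e,W)+o_2(1)\), and
\(r(\sqrt n\,e,W)\) is a function of \(R\).
\end{proof}

\subsection{The Minimax Variance}

\begin{theorem}[Information in the reports]\label{thm:main}
Assume \textup{(A1)--(A4)}.
\begin{enumerate}
\item[(a)] If \(K=o(n^3)\), then \(\mathcal R=1/I_0\) both for individual data and for
augmented reports.
\item[(b)] For reports, \(\mathcal R=1/I_0\) if \(K=o(n)\). Otherwise
\(\overline{\mathcal R}>1/I_0\).
\item[(c)] For reports, \(\underline{\mathcal R}\ge1/I_1\) whenever \(K/n\to\infty\). If also
\(K=o(n^3)\), then \(\mathcal R=1/I_1\).
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} From any sequence of tuples in \(\mathcal P_n(\varepsilon)\), we can
extract a subsequence along which the empirical law of the \(h_k\) converges to some \(\Pi\)
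within distance \(\varepsilon\) of \(\rho\). The loss is bounded and continuous, so its limiting
expectation is at most the corresponding variance in Theorem~\ref{thm:clt}. These variances are
continuous in \(\Pi\) at \(\rho\). Use \(\widehat\theta_J\) for (a). Use
\(\widehat\theta_{\mathrm{IV}}\) for (b), noting that \(\sqrt{nK}B_n/n\to0\) when \(K=o(n)\).
For (c), use \(\widehat\theta_w\) and take the infimum over polynomials \(w\) with
\(\int w\rho\ne0\).

\emph{A local family of mixtures.} Fix \(b\in C_c^\infty(h_-,h_+)\) and a box
\(\Theta=[-u_0,u_0]\times[-v_0,v_0]\). We take either \(v_0=0\), or \(b\ne0\) and
\begin{equation}\label{eq:box}
0<v_0\|a\|_\infty<\liminf\sqrt{K/n}.
\end{equation}
For \((u,v)\in\Theta\), put \(\beta=u/\sqrt{nK}\) and generate the studies independently as
follows. Draw \((h,\sigma)\) with density
\[
\tfrac12\rho(h)\{1+v\sqrt{n/K}\,a\}.
\]
Then multiply the event hazard of \(P_{h,\sigma}\) on \([0,t]\) by \(1-\beta/\{h(1-s)\}\),
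leaving the censoring unchanged.

Every resulting study has \(\theta=\theta_0+\beta\) exactly, and satisfies (A1)--(A2) for large
\(n\). The drawn value \(h\) has density \(\rho\), and the perturbation changes it by
\(O(\beta)\). Hence the random tuple of laws belongs to \(\mathcal P_n(\varepsilon)\) with
probability tending to one.

\emph{The likelihood of a report.} Expectations below refer to \((u,v)=(0,0)\). Given
\((h,\sigma)\), the likelihood ratio of one subject is
\[
\Bigl(1-\frac\beta{hy(X)}\Bigr)^{N(t)}
\exp\Bigl(\frac\beta h\int_0^t\frac{Y\lambda}y\,ds\Bigr)
=1+\frac\beta h\chi_1(Z)+O(\beta^2).
\]
The remainder has mean zero. In the product over the \(n\) subjects, products of distinct
centred factors are orthogonal. The product is therefore \(1+\beta\sum_i\chi_1(Z_i)/h\), with an
\(L^2\)-error \(O(n\beta^2)=O(1/K)\). By Lemma~\ref{lem:expansion}, the joint likelihood ratio
of \((h,\sigma)\) and the data of one study is
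\begin{equation}\label{eq:fullLR}
\{1+v\sqrt{n/K}\,a\}\bigl[1+uK^{-1/2}\{\zeta+o_2(1)\}\bigr],
\qquad
\zeta=\sqrt n\,e/W.
\end{equation}

The likelihood ratio of \(R\) is the conditional expectation of \eqref{eq:fullLR} given \(R\).
The variable \(\zeta\) is a function of \(R\) with bounded moments, and \(E(a\mid R)\) is
bounded and tends to zero in \(L^2\). Thus \(E(a\zeta\mid R)=o_2(1)\). By
Lemma~\ref{lem:score}, the likelihood ratio of \(R\) equals
\begin{equation}\label{eq:reportLR}
1+K^{-1/2}\{u\zeta+v\,r(\sqrt n\,e,W)+o_2(1)\}.
\end{equation}

The expression in braces has mean zero and a uniformly integrable square. Take logarithms, sum
over the studies, and apply the Lindeberg theorem and the law of large numbers. Jointly at
finitely many points \(\vartheta=(u,v)\), the likelihood ratios of the \(K\) reports converge in
law to those of the Gaussian shift experiment with information matrix
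\[
\mathcal J=\begin{pmatrix}I_0&\Gamma_1\\ \Gamma_1&\Gamma_2\end{pmatrix},
\qquad
\Gamma_1=\int\frac{b'}h,
\qquad
\Gamma_2=\int\Bigl(\frac{b'^2}{h\rho}+\frac{2b^2}{3h^3\rho}\Bigr).
\]
When \(v_0=0\), \eqref{eq:fullLR} gives the one-parameter version of this conclusion, with
information \(I_0\), even if all individual data and all \((h_k,\sigma_k)\) are observed.

\emph{Passage to the risk.} Given an estimator \(\widehat\theta\), let \(\widehat u\) be the
projection of \(\sqrt{nK}(\widehat\theta-\theta_0)\) onto \([-u_0,u_0]\). For
\(M_0\ge4u_0^2\),
\[
(\widehat u-u)^2\le\min\{nK(\widehat\theta-\theta)^2,M_0\}.
\]
Up to \(o(1)\), the minimax risk therefore dominates the quadratic Bayes risk for \(u\) under
any finitely supported prior on \(\Theta\). If the prior weights are \(c_i\) and the likelihood
ratios are \(\mathcal L_i\), that Bayes risk is \(E\min_x\sum_ic_i\mathcal L_i(x-u_i)^2\). The
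integrand is a nonnegative continuous function of the \(\mathcal L_i\), so the lower limit is
at least the Gaussian Bayes risk. Since the Gaussian shift is continuous in total variation,
discretization extends this bound to every prior on \(\Theta\).

Take the prior density proportional to \(\cos^2\{\pi u/(2u_0)\}\cos^2\{\pi v/(2v_0)\}\). Its
Fisher information is \(\mathcal J_0=\operatorname{diag}(\pi^2/u_0^2,\pi^2/v_0^2)\). For a smooth
prior vanishing on the boundary, the van Trees inequality \cite{gl} bounds the Gaussian Bayes
risk for \(u\) below by \(\{(\mathcal J+\mathcal J_0)^{-1}\}_{11}\). Letting \(u_0\to\infty\),
we obtain for reports
\begin{equation}\label{eq:lower}
\underline{\mathcal R}\ge\Bigl(I_0-\frac{\Gamma_1^2}{\Gamma_2+\pi^2/v_0^2}\Bigr)^{-1}.
\end{equation}

The one-parameter argument with \(v_0=0\) gives \(\underline{\mathcal R}\ge1/I_0\) for all three
types of data. This completes (a) and the first part of (b). If \(K\ne o(n)\), pass to a
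subsequence on which \(K/n\) is bounded away from zero. Choose \(b\) with \(\Gamma_1\ne0\) and
\(v_0\) satisfying \eqref{eq:box}. The right side of \eqref{eq:lower} then exceeds \(1/I_0\),
which completes (b).

If \(K/n\to\infty\), we may let \(v_0\to\infty\). Since
\[
I_0-\Gamma_1^2/\Gamma_2\le I_0+2\Gamma_1+\Gamma_2=\mathcal I(b),
\]
we get \(\underline{\mathcal R}\ge1/\mathcal I(b)\) for every test function \(b\).
Lemma~\ref{lem:dual} completes (c).
\end{proof}

\begin{remark}[Differences in censoring suffice]
Every law used in the lower bound has a strictly increasing cumulative hazard \(\Lambda\) on
\([0,t]\). The time change \(s\mapsto t\Lambda(s)/\Lambda(t)\) preserves the report and the
quantities \(\theta,h,J,y(t)\), and turns the event hazard into the constant \(-\theta/t\).
Parts (b) and (c) therefore remain true if all studies are known to have the same exponential
survival curve.
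\end{remark}

\section{Discussion}

For a single study, the sampling error of Greenwood's formula has no first-order effect on
inference about \(S(t)\). In a pooled analysis with at least of the order of \(n\) studies, it
changes the information bound. The usual estimator on the logarithmic scale then overstates
survival, by Theorem~\ref{thm:clt}(a), and no other use of the same reports is fully efficient.
For \(n\ll K\ll n^3\), the minimax variance is inflated by \(I_0/I_1\). This factor is at most
\(5/2\), and it can be arbitrarily close to \(5/2\) when \(\delta\) is small.

With moderate heterogeneity, most of the benefit of weighting can be lost. Let \(\rho\) be
uniform on \([1,4]\). The unweighted estimator \(\bar\theta\) has information
\(1/\int h\rho=0.4\), whereas \(I_0=(\log4)/3\approx0.462\). Taking
\(b(h)=-(h-1)(4-h)/15\) in Lemma~\ref{lem:dual} gives
\[
I_1\le\frac25+\frac2{225}(33\log4-45)<0.407.
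\]
Thus less than \(11\%\) of the gain from ideal weights is available from the reports.

The remedy requires one additional sum from each life table. Up to rounding and truncation,
\[
\widehat\theta_J=
\frac{\sum_k\{\widehat H_k^{-1}\log\widehat S_k-\widehat H_k^{-2}\widehat J_k\}}
{\sum_k\widehat H_k^{-1}},
\qquad
\widehat J=\sum_{t_j\le t}\frac{d_j}{n_j^3}.
\]
This is an analytic bias correction of the kind used in \cite{hn}. An asymptotically equivalent
sum appears in \cite{rod2}, as part of an estimator of the variance of \(\widehat G\).
Theorem~\ref{thm:main} shows that its effect cannot be reproduced from the ordinary reports.

We have treated equal study sizes and a common value of \(S(t)\). When \(K/n\) has a finite
positive limit, or when \(K\) is of order \(n^3\) or larger, we obtain lower bounds but not the
exact minimax variance. The lower bounds concern the pair \((\widehat S,\widehat G)\) at any
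fixed polynomial precision. They do not cover additional published counts, or exact rational
values, whose prime factorizations carry information about individual failures.

\appendix

\section{Technical Proof of the Local Expansion}\label{app:local}

We prove Lemma~\ref{lem:local} by Fourier inversion. The low-frequency calculation is the usual
one for Edgeworth expansions of symmetric statistics; compare \cite{lw}. At high frequencies,
Cram\'er's condition is unavailable for the discrete vector \(\Xi\), and we use finite
differences in the manner of Weyl and van der Corput. Let \(\phi_n(\xi)=E\exp(i\xi\cdot\Xi)\).
All bounds are uniform in \((h,\sigma)\).

\emph{Low frequencies.} The vector \(\Xi\) is bounded by a power of \(n\), so the proof of
Lemma~\ref{lem:expansion} gives
\[
\Xi=U_1+n^{-1/2}U_2+n^{-1}U_3+\Om(n^{-3/2}),
\qquad
U_1=n^{-1/2}\sum_i\chi(Z_i).
\]
The coordinates of \(U_2\) and \(U_3\) are finite sums of variables \(n^{d/2}V\), with \(V\)
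canonical of degree \(d\). For \(|\xi|\le\log n\), up to an error \(O^*(n^{-3/2})\),
\[
\phi_n(\xi)=E\Bigl[\exp(i\xi\cdot U_1)
\Bigl\{1+\frac{i\xi\cdot U_2}{\sqrt n}+\frac{i\xi\cdot U_3-(\xi\cdot U_2)^2/2}n\Bigr\}\Bigr].
\]
Let \(\psi\) be the characteristic function of \(\chi\). In
\(E\{n^{d/2}V\exp(i\xi\cdot U_1)\}\), a partition of the indices into \(l\) blocks contributes
\[
n^{-d/2}(n)_l\,\psi(\xi/\sqrt n)^{n-l}\,
E\Bigl[\tilde{\mathsf k}(Z_1,\dots,Z_l)
\exp\Bigl\{\frac{i\xi}{\sqrt n}\cdot\sum_{j\le l}\chi(Z_j)\Bigr\}\Bigr],
\]
where \(\tilde{\mathsf k}\) is the kernel with the arguments in each block identified. If there
are \(l_1\) singleton blocks, the Taylor terms of degree below \(l_1\) in the last expectation
vanish by centring. Since \(l\le(d+l_1)/2\), no positive power of \(n\) remains. Expanding
\(\log\psi\) as well gives
\begin{equation}\label{eq:low}
\phi_n(\xi)=\exp(-\xi^\top\Sigma\xi/2)
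\Bigl\{1+\frac{\mathsf P_1(i\xi)}{\sqrt n}+\frac{\mathsf P_2(i\xi)}n\Bigr\}+O^*(n^{-3/2})
\end{equation}
for \(|\xi|\le\log n\). The polynomials have no constant term because \(\phi_n(0)=1\). The
function \(y\) is fixed, and both \(\nu\) and the law of \(Z\) are affine in \(h\). Hence the
kernels, the coefficients, and the entries of \(\Sigma\) are polynomials in \(h\).

To identify \(\mathsf P_1\), write \(U_2=a_0+nV\), where \(a_0\) is constant and \(V\) has
degree two and vector kernel \(\mathsf k\). The calculation above gives
\[
\begin{aligned}
\mathsf P_1(\tau)={}&\tau\cdot\{a_0+E\mathsf k(Z_1,Z_1)\}+\tfrac16E(\tau\cdot\chi)^3\\
&+E[\{\tau\cdot\mathsf k(Z_1,Z_2)\}\{\tau\cdot\chi(Z_1)\}\{\tau\cdot\chi(Z_2)\}].
\end{aligned}
\]
By the same count of partitions, the first coordinate of \(a_0+E\mathsf k(Z_1,Z_1)\) is
\(\lim nEe=\mu\), and
\[
\lim n^2Ee^3=E\chi_1^3+3h\mu+6E\{\mathsf k_1(Z_1,Z_2)\chi_1(Z_1)\chi_1(Z_2)\}.
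\]
Comparison with \eqref{eq:moments} gives \(\mathsf P_1(\tau_1,0)=\mu\tau_1+\kappa\tau_1^3/6\).

\emph{High frequencies.} We claim that, for some \(c>0\) and all large \(n\),
\begin{equation}\label{eq:high}
|\phi_n(\xi)|\le2\exp\{-c\min(|\xi|^2,n)\},
\qquad
|\xi|\le n^{B+1}.
\end{equation}
Write \(\xi=|\xi|\omega\) with \(|\omega|=1\). Up to a constant, \(\xi\cdot\Xi\) equals
\(2\pi\sum_{j\ge2}\epsilon_jf(j)\), where
\[
f(j)=\frac{|\xi|}{\sqrt n}F_n(j/n),
\qquad
2\pi F_n(x)=\omega_1n\log\Bigl(1-\frac1{nx}\Bigr)+\frac{\omega_2}{x(x-1/n)}.
\]
Fix \(\delta_2\in(\delta_1,1)\). Given \(X_1,\dots,X_n\), the \(\epsilon_j\) are independent
Bernoulli variables. On the event \(\{y_n(t)<\delta_2\}\), whose complement has exponentially
small probability, those with \(j\ge\delta_2n\) have success probabilities in
\([\eta,1-\eta]\). Let \(\|x\|\) denote the distance from \(x\) to \(\mathbb Z\). The identity
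\(|1-p+p\exp(2\pi ix)|^2=1-4p(1-p)\sin^2\pi x\) gives
\begin{equation}\label{eq:bernoulli}
|\phi_n(\xi)|\le\exp\Bigl(-c\sum_{\delta_2n\le j\le n}\|f(j)\|^2\Bigr)+\exp(-cn).
\end{equation}

For each fixed integer \(l\ge0\), uniformly in \(\omega\) and \(x\in[\delta_2,1]\),
\[
2\pi F_n^{(l)}(x)\to(-1)^ll!\,x^{-l-2}\{(l+1)\omega_2-\omega_1x\}.
\]
The affine factor has a coefficient vector of length at least one. It is therefore uniformly
bounded away from zero on at least one of the two outer thirds of \([\delta_2,1]\). On that
interval, denoted \(\mathcal T_l\), we have \(0<c_l\le|F_n^{(l)}|\le C_l\) for large \(n\).

If \(|\xi|\le\sqrt n/(2C_0)\), then \(\|f(j)\|=|f(j)|\ge c_0|\xi|/\sqrt n\) whenever
\(j/n\in\mathcal T_0\). The sum in \eqref{eq:bernoulli} is then at least a constant times
\(|\xi|^2\).

If \(\sqrt n/(2C_0)<|\xi|\le n^{B+1}\), take \(l=B+1\) and the step
\[
d=\lfloor\varepsilon_0n(\sqrt n/|\xi|)^{1/l}\rfloor.
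\]
This step tends to infinity uniformly. Choose the constant \(\varepsilon_0>0\) so small that
\(ld/n\) is at most half the length of \(\mathcal T_l\) and \(C_l\varepsilon_0^l\le1/2\). When
\(j/n\) and \((j+ld)/n\) lie in \(\mathcal T_l\), the mean value theorem for finite differences
gives
\[
c_l(\varepsilon_0/2)^l
\le\Bigl|\sum_{i=0}^l(-1)^i\binom lif(j+id)\Bigr|
\le C_l\varepsilon_0^l\le\tfrac12.
\]
The coefficients are integers whose absolute values sum to \(2^l\). Hence
\(\|f(j+id)\|\ge c_l(\varepsilon_0/4)^l\) for at least one \(i\). The number of admissible
\(j\) is at least a constant times \(n\), and each index occurs in at most \(l+1\) of these
progressions. The sum in \eqref{eq:bernoulli} is thus at least a constant times \(n\), and
\eqref{eq:high} follows.

\emph{Inversion.} Letting \(n\to\infty\) in \eqref{eq:low} and \eqref{eq:high} for fixed
\(\xi\), and then taking \(|\xi|\) large, shows that the eigenvalues of \(\Sigma\) are at least
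\(2c\). The characteristic function of \(\Xi'\) is
\(\phi_n(\xi)\exp(-n^{-2B}|\xi|^2/2)\). Use \eqref{eq:low} for \(|\xi|\le\log n\),
\eqref{eq:high} for \(\log n<|\xi|\le n^{B+1}\), and the Gaussian factor for larger \(|\xi|\).
This characteristic function then differs from the main term of \eqref{eq:low} by
\(O^*(n^{-3/2})\) in \(L^1(\mathbb R^2)\). Fourier inversion proves Lemma~\ref{lem:local}.
\qed

\section{A Check of the Moment Formulas without Censoring}

Without censoring, \(n\widehat S\) is binomial with success probability \(S=S(t)\), and
\(n\widehat H=1/\widehat S-1\) when \(\widehat S>0\). Also \(h=1/S-1\) and \(J=h+h^2/2\). The
relative error \(x=\widehat S/S-1\) has variance \(h/n\) and third moment \(h(h-1)/n^2\).
Expanding \(\log(1+x)\) and \(\{S(1+x)\}^{-1}\) gives directly
\[
\mu=-\frac h2,
\qquad
\gamma=-h(1+h),
\qquad
\kappa=h(h-1)-3h^2=-h-2h^2.
\]
These values agree with \eqref{eq:cov} and Lemma~\ref{lem:moments}. In particular,
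\(\kappa-3\gamma=2h+h^2=2J\), which is the identity behind the cubic correction
\eqref{eq:Psi}.

\end{document}
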